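\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mh}{\widehat{\mathcal{M}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\fast}{\rightsquigarrow}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Navigating Without Mixing:\\ A Short Proof of the Sample Complexity of MDP-NaS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Al Marjani, Garivier and Proutiere on best policy identification from one trajectory: as $\delta\to0$, their algorithm MDP-NaS stops within $(2U_o(\M)+o(1))\log(1/\delta)$ steps, almost surely and in expectation. The original proof rests on an ergodic theorem for non-homogeneous Markov chains and on a finite-time version of it. We replace both by two counting identities, which show that the visit frequencies nearly solve one fixed linear system. The only concentration inequality needed is that of Azuma and Hoeffding, and both bounds follow from one pathwise inequality. The argument removes the aperiodicity assumption and covers both sampling rules of the algorithm.
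\end{abstract}

\section{Introduction}

An agent that explores a Markov Decision Process (MDP) along a single trajectory chooses its actions but not its states. To distribute its samples in given proportions, it has to play a policy that produces those proportions in the long run. When the MDP is unknown, that policy must be estimated, and the estimate changes at every step.

The algorithm MDP-NaS of Al Marjani, Garivier and Proutiere \cite{AGP21} works in this way. Their main result \cite[Theorem 6]{AGP21} bounds the time it needs to identify the best policy with error probability $\delta$. Most of the proof is spent showing that the visit frequencies approach their target although the policy keeps changing. This is done by controlling the mixing rate, the stationary distribution and the Poisson equation of every policy played.

\paragraph{Our contributions.} We prove the theorem for the same algorithm and with the same constant, without studying any of these intermediate chains.
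\begin{itemize}
\item The target is the only probability vector that solves a fixed linear system. At the visit frequencies, the residuals of this system are averages of bounded terms whose conditional means tend to zero. This gives concentration of the frequencies in a few lines.
\item We carry one mode of convergence from the estimates to the stopping statistic. It yields $\tau_\delta\le L+1+u\,b(\delta)$ for each $u>U_o(\M)$, where $b(\delta)\sim2\log(1/\delta)$ is deterministic and $L$ is integrable and does not depend on $\delta$. Both halves of the theorem follow at once.
\item The same proof applies to periodic MDPs, to D-Navigation as well as C-Navigation, and to every exploration rate $t^{-\theta}$ with $0<\theta<1/(m+1)$.
\end{itemize}

\subsection{Related work}

\paragraph{Instance-specific identification.} The overall plan (consistent estimates, then convergent frequencies, then the stopping time) comes from the bandit analysis of \cite{GK16}. It was carried over to MDPs with a generative model in \cite{AP21} and to one trajectory in \cite{AGP21}, and we keep it. Recent work studies other algorithms and objectives, including posterior sampling \cite{KJ26}, a fixed budget \cite{HHZ26} and average reward \cite{Wan26}. We know of no earlier simplification of the proof in \cite{AGP21}.

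\paragraph{State-action frequencies.} That long-run frequencies obey the flow equations under any policy is classical \cite{Der70}. The closest precedents for our central step are \cite{AS91}, which shows that the pathwise frequencies of actions given states determine the state-action frequencies, and \cite{MT05}, which proves exponential concentration around the flow polytope. Approximate flow balance is also used in \cite{Boo25,Wan26}. The idea belongs to this literature. Our observation is that it can replace all the ergodic theory in \cite{AGP21}, including in the bound in expectation.

\paragraph{Sequential analysis.} Bounding the moments of a stopping time by those of a last exit time is the method of Lai \cite{Lai81}. Our mode of convergence is $r$-complete convergence for every $r$, in the terminology of \cite{Tar24}.

\paragraph{Outline.} Sections~\ref{sec:setting} and~\ref{sec:alg} recall the model and the algorithm. Section~\ref{sec:main} states and proves the theorem, and Section~\ref{sec:comparison} compares the two proofs. Appendix~\ref{app:lemmas} proves two short lemmas. Appendix~\ref{app:ties} gives an example about ties that is not needed for the proof.

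\section{Setting and notation}\label{sec:setting}

\paragraph{Discounted MDPs.} The MDP $\M$ has $S$ states, $A\ge2$ actions and a discount factor $\gamma\in[0,1)$. A pair $z=(s,a)$ produces a reward in $[0,1]$ with mean $r(z)$ and a next state with law $p(\cdot|z)$. The algorithm uses a model only through the vector $(r,p)$, and convergence of MDPs means convergence of this vector. We write $V^\star$ and $Q^\star$ for the optimal value functions.

\begin{assumption}\label{ass}
$\M$ is communicating and has exactly one optimal policy $\pi^\star$.
\end{assumption}

Let $m$ be the least integer such that, for all states $s,s'$, some path of between $1$ and $m$ transitions of positive probability leads from $s$ to $s'$. Let $p_{\min}$ be the smallest positive transition probability.

\paragraph{Observations.} In round $k\ge0$ the agent is in state $s_k$, plays $a_k$, and observes $R_k$ and $s_{k+1}$. Put $z_k=(s_k,a_k)$ and $\F_k=\sigma(s_0,a_0,R_0,\dots,s_k)$. The vector $\bN(t)$ of visit counts has entries $N_z(t)=\sum_{k<t}\ind{z_k=z}$. The estimate $\Mh_t$ consists of the empirical mean rewards and transition frequencies of the first $t$ rounds, with arbitrary values at unvisited pairs.

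\paragraph{Notation and standard facts.} $\Sigma$ is the set of probability vectors on state-action pairs, $\omega_s=\sum_a\omega_{sa}$, and $\norm{\cdot}$ is the maximum norm. We use two textbook facts. First, a finite irreducible Markov chain has a unique stationary distribution, and it is positive. Second, martingale differences with $|D_k|\le2$ satisfy the Azuma--Hoeffding inequality
\begin{equation}\label{eq:azuma}
\P\big(|D_1+\dots+D_n|>n\xi\big)\le2e^{-n\xi^2/8}\qquad(\xi>0).
\end{equation}

\section{Algorithm}\label{sec:alg}

The algorithm described in this section is that of \cite{AGP21}.

\subsection{Oracle allocation}\label{sec:oracle}

The feasible allocations and their cost are
\[
\Omega(\M)=\Big\{\omega\in\Sigma:\ \omega_s=\sum_zp(s|z)\omega_z\ \ \forall s\Big\},\qquad
U(\M,\omega)=\max_{s,\,a\ne\pi^\star(s)}\frac{H_{sa}}{\omega_{sa}}+\frac{H^\star}{S\min_s\omega_{s,\pi^\star(s)}}.
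\]
To define the coefficients, let $\Delta_{sa}=V^\star(s)-Q^\star(s,a)$ and $d=(1-\gamma)\min_{s,\,a\ne\pi^\star(s)}\Delta_{sa}$. Let $v_{sa}$ be the variance of $V^\star$ under $p(\cdot|s,a)$, let $v^\star=\max_sv_{s,\pi^\star(s)}$, and let $\mathrm{sp}=\max V^\star-\min V^\star$. Then
\[
H_{sa}=\frac2{\Delta_{sa}^2}+\max\Big(\frac{16v_{sa}}{\Delta_{sa}^2},\frac{6\,\mathrm{sp}^{4/3}}{\Delta_{sa}^{4/3}}\Big),\qquad
\frac{H^\star}S=\frac2{d^2}+\min\Big(\frac{27}{(1-\gamma)d^2},\max\Big(\frac{16v^\star}{d^2},\frac{6\,\mathrm{sp}^{4/3}}{d^{4/3}}\Big)\Big).
\]

We need only the positivity and continuity of these expressions. The function $Q^\star$ is continuous in $(r,p)$, being the fixed point of a $\gamma$-contraction that is continuous in $(r,p)$. So on some neighbourhood $\V$ of $\M$, every MDP is communicating and has $\pi^\star$ as its only optimal policy, and the coefficients are positive and continuous. Hence
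\begin{equation}\label{eq:Ucont}
U:\V\times\Sigma\to(0,\infty]\ \text{ is continuous, and is finite exactly when $\omega$ is positive.}
\end{equation}
For $\M'\in\V$, the compact set $\Omega(\M')$ contains a positive vector, namely the stationary distribution of the uniform policy $\pi_u$. Thus $U(\M',\cdot)$ attains its minimum on $\Omega(\M')$, and only at positive vectors. Define
\begin{equation}\label{eq:oracle}
\omega^\star(\M')=\argmin_{\omega\in\Omega(\M')}U(\M',\omega),\qquad
\pi^o(\M')(a|s)=\frac{\omega^\star_{sa}(\M')}{\omega^\star_s(\M')}.
\end{equation}
We abbreviate $\omega^\star=\omega^\star(\M)$ and $\pi^o=\pi^o(\M)$, and set $U_o(\M)=U(\M,\omega^\star)$.

As in \cite{AGP21}, the definition \eqref{eq:oracle} presupposes that \emph{the minimizer at the true model $\M$ is unique}. At other models we allow any measurable choice of minimizer, and outside $\V$ we allow $\pi^o(\M')$ to be any policy.

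\begin{lemma}\label{lem:cont}
The maps $\omega^\star(\cdot)$ and $\pi^o(\cdot)$ are continuous at $\M$.
\end{lemma}

\begin{remark}
Uniqueness is implicit in \cite{AGP21}, where $\omega^\star(\cdot)$ is treated as a function and its continuity is deduced from Berge's theorem (Appendix F.2 there). We use uniqueness only in Lemma~\ref{lem:cont}, so our proof also covers any choice of minimizers that is continuous at $\M$. Some such convention is necessary: the theorem is false if ties at $\M$ may be broken arbitrarily (Appendix~\ref{app:ties}).
\end{remark}

\paragraph{A linear system for $\omega^\star$.} Define a linear map $B$, with one coordinate for each state and one for each pair, by
\[
(B\omega)_s=\omega_s-\sum_zp(s|z)\omega_z,\qquad (B\omega)_{sa}=\omega_{sa}-\pi^o(a|s)\,\omega_s.
\]
For $\omega\in\Sigma$, the equation $B\omega=0$ says that $\omega_{sa}=\pi^o(a|s)\omega_s$ and that $(\omega_s)_s$ is stationary for the chain on states induced by $\pi^o$. This chain is irreducible, because $\pi^o$ is positive and $\M$ is communicating. Therefore
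\begin{equation}\label{eq:zero}
\omega^\star\text{ is the only zero of $B$ in }\Sigma.
\end{equation}

\subsection{Sampling rule}

Given $\F_t$, the action $a_t$ is drawn from $\pi_t(\cdot|s_t)$. Here $\pi_0=\pi_u$ and, for $t\ge1$,
\[
\pi_t=\varepsilon_t\pi_u+(1-\varepsilon_t)\times
\begin{cases}
\frac1t\sum_{j=1}^t\pi^o(\Mh_j)&\text{(C-Navigation),}\\[3pt]
\pi^o(\Mh_t)&\text{(D-Navigation).}
\end{cases}
\]
Neither rule involves $\delta$. We therefore let the trajectory run forever and define all stopping times on it.

\subsection{Stopping rule}

The algorithm returns the optimal policy of $\Mh_t$ at the time
\begin{equation}\label{eq:stop}
\tau_\delta=\inf\big\{t\ge1:\ t\,U(\Mh_t,\bN(t)/t)^{-1}\ge b(\delta)+g_t\big\}.
\end{equation}
The threshold is the quantity $\beta_r(t,\delta/2)+\beta_p(t,\delta/2)$ of \cite{AGP21}, which we have split into
\begin{align*}
b(\delta)&=\log(2/\delta)+SA\,\varphi\big(\log(2/\delta)/(SA)\big),\\
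g_t&=\sum_z\Big[(S-1)\log\Big(e+\frac{eN_z(t)}{S-1}\Big)+3\log\big(1+\log N_z(t)\big)\Big].
\end{align*}
Here $\varphi$ is a fixed positive function with $\varphi(x)\sim x$ at infinity, and the first summand of $g_t$ is read as $0$ if $S=1$. While a pair is unvisited or $\Mh_t$ has several optimal policies, the algorithm does not stop; we then set $U=\infty$ and $g_t=0$. All we use is that, for a deterministic constant $C$,
\begin{equation}\label{eq:threshold}
b(\delta)>0,\qquad b(\delta)\sim2\log(1/\delta)\ \text{ as }\delta\to0,\qquad 0\le g_t\le C\log(1+t).
\end{equation}

\section{Main result and sample complexity analysis}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\M$ satisfy Assumption~\ref{ass}, with oracle allocation as in Section~\ref{sec:oracle}. Run MDP-NaS with either sampling rule and $\varepsilon_t=t^{-\theta}$, where $0<\theta<\frac1{m+1}$. Then:
\begin{enumerate}
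\item[(i)] almost surely, $\tau_\delta<\infty$ for all $\delta\in(0,1)$, and $\displaystyle\limsup_{\delta\to0}\frac{\tau_\delta}{\log(1/\delta)}\le2U_o(\M)$;
\item[(ii)] $\E[\tau_\delta]<\infty$ for all $\delta\in(0,1)$, and $\displaystyle\limsup_{\delta\to0}\frac{\E[\tau_\delta]}{\log(1/\delta)}\le2U_o(\M)$.
\end{enumerate}
\end{theorem}

Theorem 6 of \cite{AGP21} is the case of C-Navigation with $\theta=\frac1{2(m+1)}$.

\subsection{Proof}

Call a sequence \emph{negligible} if it is $O(t^{-q})$ for every $q$. For random vectors $X_t$ and a constant $x$, write
\[
X_t\fast x\quad\text{if}\quad\P(\norm{X_t-x}>\xi)\text{ is negligible for every }\xi>0.
\]
This relation can be checked coordinate by coordinate, by a union bound. It holds for convergent deterministic sequences, and it is preserved by any map that is continuous at $x$. It is also preserved by averaging.

\begin{lemma}\label{lem:avg}
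Let $Y_0,Y_1,\dots$ be random variables in $[-1,1]$. Then $\frac1t\sum_{k<t}Y_k\fast0$ if either
\begin{enumerate}
\item[(a)] $Y_k\fast0$, or
\item[(b)] each $Y_k$ is $\F_{k+1}$-measurable and $\E[Y_k\mid\F_k]\fast0$.
\end{enumerate}
\end{lemma}

\paragraph{Step 1: Concentration of the estimates.} We show that $\Mh_t\fast\M$ and $\pi_t\fast\pi^o$. Fix a pair $z$, and put $\alpha=\frac12(1-\theta(m+1))\in(0,\frac12)$ and $n=\lceil t^\alpha\rceil$.

From any state, the agent can reach and play $z$ through at most $m+1$ prescribed actions and $m$ prescribed transitions. Before time $t$, every action has conditional probability at least $\varepsilon_t/A$. So a block of $m+1$ consecutive rounds before $t$ contains a visit to $z$ with probability at least
\[
(p_{\min}\varepsilon_t/A)^{m+1}=c\,t^{2\alpha-1},\qquad c=(p_{\min}/A)^{m+1},
\]
conditionally on the history at the start of the block. Place in the first $t$ rounds $n$ disjoint windows, each made of $\ell=\lfloor t/(n(m+1))\rfloor$ blocks. If $N_z(t)<n$, then some window contains no visit to $z$. Hence
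\begin{equation}\label{eq:explore}
\P(N_z(t)<n)\le n\exp(-c\,\ell\,t^{2\alpha-1}).
\end{equation}
This is negligible, since $\ell\,t^{2\alpha-1}\sim t^\alpha/(m+1)$.

We may draw the successive outcomes of $z$ in advance, as an i.i.d.\ sequence. Each coordinate of $\Mh_t$ attached to $z$ is then the average of the first $N_z(t)$ terms of an i.i.d.\ sequence in $[0,1]$. By \eqref{eq:azuma} and a union bound over the values $n,\dots,t$ of $N_z(t)$, its error exceeds $\xi$ with probability at most $\P(N_z(t)<n)+2te^{-n\xi^2/8}$. This is negligible too, so $\Mh_t\fast\M$.

Lemma~\ref{lem:cont} now gives $\pi^o(\Mh_t)\fast\pi^o$, and Lemma~\ref{lem:avg}(a) gives the same limit for the averages of these policies. Since $\varepsilon_t\to0$, we have $\pi_t\fast\pi^o$ under both sampling rules.

\paragraph{Step 2: Concentration of the visit frequencies.} Counting visits gives the two identities
\begin{equation}\label{eq:count}
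\begin{aligned}
(B\bN(t))_s&=\sum_{k<t}\big[\ind{s_{k+1}=s}-p(s|z_k)\big]+\ind{s_0=s}-\ind{s_t=s},\\
(B\bN(t))_{sa}&=\sum_{k<t}\ind{s_k=s}\big[\ind{a_k=a}-\pi^o(a|s)\big].
\end{aligned}
\end{equation}
The $k$-th summands are $\F_{k+1}$-measurable and lie in $[-1,1]$. Given $\F_k$, the first has mean zero. The second has mean $\ind{s_k=s}[\pi_k(a|s)-\pi^o(a|s)]$, whose absolute value is at most $\norm{\pi_k-\pi^o}\fast0$. By Lemma~\ref{lem:avg}(b), $B(\bN(t)/t)\fast0$.

For each $\xi>0$, \eqref{eq:zero} shows that $\norm{B\omega}$ is bounded away from zero on the compact set $\{\omega\in\Sigma:\norm{\omega-\omega^\star}\ge\xi\}$. Therefore $\bN(t)/t\fast\omega^\star$.

\paragraph{Step 3: The stopping time.} By \eqref{eq:stop}, $\tau_\delta$ is the first $t\ge1$ with $tZ_t\ge b(\delta)$, where
\[
Z_t=U(\Mh_t,\bN(t)/t)^{-1}-g_t/t.
\]
Steps 1 and 2, with \eqref{eq:Ucont} and \eqref{eq:threshold}, give $Z_t\fast1/U_o(\M)$. Fix $u>U_o(\M)$ and let $L=\sup\{t\ge1:Z_t<1/u\}$, with $\sup\emptyset=0$. This variable does not depend on $\delta$, and
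\[
\E[L]\le\sum_{t\ge1}t\,\P(Z_t<1/u)<\infty.
\]
Every $t>L$ with $t\ge u\,b(\delta)$ satisfies $tZ_t\ge b(\delta)$. Consequently
\begin{equation}\label{eq:pathwise}
\tau_\delta\le L+1+u\,b(\delta)\qquad\text{for all }\delta\in(0,1).
\end{equation}
This proves both finiteness claims. Divide \eqref{eq:pathwise} by $\log(1/\delta)$, let $\delta\to0$, and then let $u\downarrow U_o(\M)$ along a sequence: this gives (i). Taking expectations first gives (ii). \qed

\begin{remark}\label{rem:exact}
The constant is exact. By the Borel--Cantelli lemma, $Z_t\to1/U_o(\M)$ almost surely. Each $Z_t$ is finite, so the inequality $\tau_\delta Z_{\tau_\delta}\ge b(\delta)$ forces $\tau_\delta\to\infty$, and then $\liminf\tau_\delta/b(\delta)\ge U_o(\M)$. Thus $\tau_\delta/\log(1/\delta)\to2U_o(\M)$ almost surely. Since $\E[L^q]\le\sum_tt^q\,\P(Z_t<1/u)<\infty$ for all $q\ge1$, \eqref{eq:pathwise} and dominated convergence show that all moments converge as well.
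\end{remark}

\section{Comparison with the original proof}\label{sec:comparison}

The table lists the ingredients of the proof in \cite{AGP21}, with the numbering used there, and what replaces them.

\begin{center}
\begin{tabular}{p{0.58\linewidth}p{0.33\linewidth}}
\toprule
In \cite{AGP21}&Here\\
\midrule
Two forced exploration arguments, using return times and products of substochastic matrices (Lemmas 4, 11, 20)&The bound \eqref{eq:explore}\\[4pt]
Geometric ergodicity, perturbation of stationary distributions and Poisson equations (Lemmas 13, 21--23)&Not needed\\[4pt]
An ergodic theorem adapted from \cite{FMP11}, the verification of its five hypotheses, and a finite-time version (Propositions 12, 19)&The identities \eqref{eq:count} and Lemma~\ref{lem:avg}\\[4pt]
Separate proofs of (i) and (ii), the second with good events on several time scales&The inequality \eqref{eq:pathwise}\\
\bottomrule
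\end{tabular}
\end{center}

The saving has one main cause. The original proof compares the trajectory at time $k$ with the stationary distribution of the current policy $\pi_k$. It must therefore control how fast each such chain mixes and how fast it changes, and aperiodicity (Assumption 2 there) enters at this point. Step 2 tests the counts against the fixed map $B$. The policy $\pi_k$ then appears only in the conditional mean of one bounded variable.

The original route does give an explicit constant for the deviation of the frequencies, in terms of mixing parameters. Our compactness argument does not, but no such constant appears in the theorem. The correctness of the returned policy is a separate statement \cite[Proposition 5]{AGP21}, which does not depend on the sampling rule. We neither use nor reprove it.

\section{Conclusion}

The sample complexity of MDP-NaS follows from flow balance, the uniqueness of a stationary distribution and the Azuma--Hoeffding inequality. Step 2 uses nothing about the algorithm except that its policies converge, in the sense of $\fast$, to a positive policy. It therefore applies to any other sampling rule with this property in a communicating MDP.

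\appendix

\section{Technical lemmas}\label{app:lemmas}

\subsection{Continuity of the oracle: proof of Lemma~\ref{lem:cont}}

Let $\M_n\to\M$ in $\V$, and let $\nu_n\in\Omega(\M_n)$ be the stationary state-action distribution of the fixed policy $\pi^o$ in $\M_n$. Consider a subsequence along which $(\omega^\star(\M_n),\nu_n)$ converges, say to $(\omega,\nu)$. Passing to the limit in the linear constraints gives $\omega\in\Omega(\M)$ and $B\nu=0$, so $\nu=\omega^\star$ by \eqref{eq:zero}. By \eqref{eq:Ucont},
\[
U(\M,\omega)=\lim U(\M_n,\omega^\star(\M_n))\le\lim U(\M_n,\nu_n)=U_o(\M).
\]
Thus $\omega$ is the minimizer $\omega^\star$. As $\Sigma$ is compact, $\omega^\star(\M_n)\to\omega^\star$. As $\omega^\star$ is positive, $\pi^o(\M_n)\to\pi^o$. \qed

\subsection{Averages: proof of Lemma~\ref{lem:avg}}

(a) Fix $\xi>0$. The probability that $|Y_k|>\xi$ for some $k\ge\sqrt t$ is at most $\sum_{k\ge\sqrt t}\P(|Y_k|>\xi)$, which is negligible in $t$. Outside this event, the average has absolute value at most $\xi+(\sqrt t+1)/t$, which is at most $2\xi$ for large $t$.

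(b) Write $Y_k=\E[Y_k\mid\F_k]+D_k$. Apply (a) to the conditional means and \eqref{eq:azuma} to the martingale differences $D_k$. \qed

\section{Ties in the oracle allocation}\label{app:ties}

We show that the bound for C-Navigation can fail if \eqref{eq:oracle} has several solutions at $\M$ and the solver may return any of them at each call.

Take four states, three actions and $\gamma=0$. Action 1 always pays $1$ and the other actions pay $0$. Transitions are deterministic:
\[
\begin{array}{l|cccc}
\text{state}&1&2&3&4\\\hline
\text{next state under actions }1,2,3&1,2,3&2,2,4&3,3,4&1,1,1
\end{array}
\]
Assumption~\ref{ass} holds, and the uniform policy is aperiodic. All suboptimal gaps equal $1$ and $V^\star$ is constant. Hence $U(\M,\omega)=2/x+2/y$, where $x=\min_{s,\,a\ne1}\omega_{s,a}$ and $y=\min_s\omega_{s,1}$.

\paragraph{The minimizers.} The constraints defining $\Omega(\M)$ are $\omega_{1,2}=\omega_{2,3}$, $\omega_{1,3}=\omega_{3,3}$ and $\omega_{1,2}+\omega_{1,3}=\omega_4$. The total mass is therefore $3\omega_4$ plus the mass of the five loops, so
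\[
1\ge3(2x+y)+(2x+3y)=8x+6y.
\]
Under this inequality, $2/x+2/y$ has a unique minimizer $(x_*,y_*)$, which is positive and achieves equality. It follows that the optimal allocations are exactly the following vectors $\omega^f$, for $f\in[x_*,x_*+y_*]$. Each loop and each action at state 4 has mass $y_*$ if it is action 1 and mass $x_*$ otherwise, while
\[
\omega^f_{1,2}=\omega^f_{2,3}=f,\qquad\omega^f_{1,3}=\omega^f_{3,3}=2x_*+y_*-f.
\]
With $w=x_*+y_*$, the corresponding policies satisfy $\pi^f(2|1)=f/(2w)$ and $\pi^f(3|2)=f/(f+w)$. The first expression is linear in $f$ and the second is strictly concave. So for $f\ne f'$, the average $\bar\pi=(\pi^f+\pi^{f'})/2$ is not the policy of any optimal allocation. Its stationary distribution $\bar\omega$ thus has $U(\M,\bar\omega)>U_o(\M)$.

\paragraph{Failure of the bound.} On input $\M$, let the solver return $\omega^f$ at even times and $\omega^{f'}$ at odd times. We have $\Mh_t=\M$ once every pair has been visited, so \eqref{eq:explore} and Lemma~\ref{lem:avg}(a) give $\pi_t\fast\bar\pi$ under C-Navigation. Steps 2 and 3 and Remark~\ref{rem:exact} then apply with $(\bar\pi,\bar\omega)$ in place of $(\pi^o,\omega^\star)$. They give, almost surely,
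\[
\lim_{\delta\to0}\frac{\tau_\delta}{\log(1/\delta)}=2U(\M,\bar\omega)>2U_o(\M).
\]

\end{document}
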